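\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Optimal Black-Box Debiasing for Smooth Conditional Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional sampler trained on $n$ draws from an unknown prior $\pi$ has an output law $f(\hat\pi)$ whose average over the training set differs from the target $f(\pi)$. Cui and Liu reduce this bias to $\cO(n^{-k})$ with a signed combination of $k$ runs on recursively resampled data. They prove the rate for the Bayes rule with a likelihood bounded above and below, and for smooth $f$ on a finite alphabet. They conjecture it for general samplers such as diffusion models. We prove the conjecture for smooth samplers on an arbitrary measurable space and find the exact dependence on smoothness. If $f$ is smooth of order $s>1$ in total variation, the bias is $\cO(n^{-\min\{k,\,s/2,\,s-1\}})$ and the variance is $\cO(n^{-1})$, although $\hat\pi$ need not converge to $\pi$ in total variation. The exponent $\min\{s/2,s-1\}$ is optimal among all estimators, including those that know $f$ and have arbitrarily large variance. We verify the smoothness condition for discrete-time stochastic diffusion samplers on bounded data. For the Bayes rule, we also remove both bounds on the likelihood.
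\end{abstract}

\section{Introduction}

In many inverse problems the likelihood of an observation $y^*$ is known, while the prior $\pi$ is available only through i.i.d.\ training data $X^n=(X_1,\dots,X_n)$. A conditional sampler turns a training distribution $p$ into an output distribution $f(p)$. The map $f$ may be the Bayes rule, or it may consist of training a diffusion model on $p$ and running it with guidance toward $y^*$. In practice $f$ is applied to the empirical measure $\hat\pi$. Since $f$ is nonlinear, the result is biased.

Cui and Liu \cite{CL} correct the bias with Algorithm~\ref{alg}, which only calls $f$ on resampled data. Their main theorem concerns the Bayes rule with a likelihood satisfying $0<L_1\le\ell\le L_2$. It gives bias $\cO(n^{-k})$ in total variation and variance $\cO(n^{-1})$. Their second theorem treats $C^{2k}$ maps on a finite alphabet, with constants depending on the alphabet size. Neither result covers a generative model on a continuous space, and their Remark~2 conjectures that the rate persists there.

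The main difficulty is that such a model is not a function of a few empirical averages. Its sensitivity to the data is naturally measured in total variation, that is, by the fraction of training mass that is replaced. But for a continuous prior, $\hat\pi$ and $\pi$ are mutually singular for every $n$. The usual bound on a Taylor remainder is then of constant order. We ask:

\medskip
\noindent\textit{For a general sampler of given smoothness, what is the smallest attainable bias, and can a black-box method attain it?}
\medskip

\noindent\textbf{Contribution.} Put $\beta(s)=\min\{s/2,\,s-1\}$.
\begin{itemize}
\item \textbf{Guarantees for general samplers.} For every sampler that is smooth of real order $s>1$, Algorithm~\ref{alg} has bias $\cO(n^{-\min\{k,\beta(s)\}})$ and variance $\cO(n^{-1})$ (Theorem~\ref{thm:main}). The sample space is arbitrary. The case $s=2k$ contains both theorems of \cite{CL} just described, and it applies to diffusion samplers (Proposition~\ref{prop:diff}). The main tool is a remainder inequality that does not need $\hat\pi$ to be close to $\pi$ (Lemma~\ref{lem:key}).
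\item \textbf{A matching lower bound.} For each $s$ there is one sampler of smoothness $s$ for which every estimator has worst-case bias at least $c\,n^{-\beta(s)}$, for all $n$ (Theorem~\ref{thm:lower}). Thus Algorithm~\ref{alg} with $k=\lceil s/2\rceil$ attains the minimax rate.
\item \textbf{The Bayes rule without bounds on the likelihood.} We bound the bias and variance of Algorithm~\ref{alg} whenever the posterior exists (Theorem~\ref{thm:bayes}). A finite $(k+1)$-th moment of the likelihood suffices for the rate $n^{-k}$. In the bounded case, the factor $(L_2/L_1)^{2k}$ of \cite{CL} improves to $(L_2/L_1)^k$.
\end{itemize}

\begin{algorithm}[ht]
\caption{The resampling scheme of Cui and Liu \cite{CL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $X^n$, order $k$, sampler $f$
\STATE Set $\hat\pi^{(1)}=\hat\pi$.
\STATE For $j=2,\dots,k$, let $\hat\pi^{(j)}$ be the empirical measure of $n$ independent draws from $\hat\pi^{(j-1)}$.
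\STATE For $j=1,\dots,k$, output a draw from $f(\hat\pi^{(j)})$ with weight $(-1)^{j-1}\binom kj$.
\end{algorithmic}
\end{algorithm}

\section{Related work}

\textbf{Iterated Bootstrap.} Algorithm~\ref{alg} is a form of iterated bootstrap bias correction \cite{HM}. Jiao and Han \cite{JH} analyze this correction in the binomial model. Sch\"afer \cite{Sch} describes its action on moment polynomials through the lattice of partitions. Our Lemma~\ref{lem:poly} is a version of that description and of \cite[Lemma~2]{CL}, proved with the Wright--Fisher genealogy \cite{King}. The new part of our upper bound concerns the nonpolynomial remainder.

\noindent\textbf{Smooth Functionals in Banach Spaces.} Koltchinskii and Zhilova \cite{KZ} and Koltchinskii and Li \cite{KL} reduce the bias of $s$-smooth functionals of a parameter $\theta$ in a Banach space; see also Chang and Kuchibhotla \cite{CK}. The bounds of \cite{KZ,KL} are governed by the $s$-th power of the error $\|\hat\theta-\theta\|$ of a base estimator. In our setting that error need not tend to zero. Lower bounds built from smooth bumps on a packing are standard in this area \cite{Nem,KZ}. We place the bumps using Shamir's secret sharing \cite{Sha}, which makes two mixtures exactly indistinguishable. This gives a bound on the bias alone.

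\noindent\textbf{Calculus on Probability Measures.} Our smoothness condition is a von Mises expansion \cite{vM}. The closest upper bound is due to Chassagneux, Szpruch and Tse \cite{CST}. They expand $\E F(\hat\pi)$ in integer powers of $1/n$, spending about two functional derivatives per power. With Richardson extrapolation, this already gives bias $\cO(n^{-k})$ for sufficiently differentiable functionals, using a different estimator. Jourdain and Tse \cite{JT} prove a central limit theorem under conditions that include H\"older continuity of the first derivative with exponent above $1/2$. Like these works, we replace one observation at a time in the manner of Lindeberg. We add an interpolation step that yields the exponent $s/2$ for every real $s\ge2$, for example $n^{-3/2}$ at $s=3$. We also show that this exponent is optimal.

\noindent\textbf{Importance Resampling.} For the Bayes rule, $f(\hat\pi)$ is the self-normalized importance sampling measure. Its bias is $\cO(n^{-1})$ under a second moment condition \cite{APSS}. Methods designed for this rule can be much faster. Iterated resampling reduces the bias geometrically \cite{BR}. Uniform race and independent Metropolis--Hastings have error at most $(1-\pi(\ell)/L_2)^n$ \cite{SPJ,KYR}. We do not improve these rates for the Bayes rule. They rely on its special form, and Section~\ref{sec:neg} and Theorem~\ref{thm:lower} show that they have no analogue for general smooth samplers.

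\section{Problem setup and notation}

Let $\X$ be a measurable space and write $p(g)=\int g\,dp$. Fix a measurable weight $V:\X\to[1,\infty)$, and for a signed measure $h$ put
\[
\|h\|=\int V\,d|h|.
\]
The main case is $V\equiv1$, in which $\|q-p\|$ is twice the total variation distance. Other weights allow unbounded features. Let $\Delta$ be the set of probability measures $p$ with $p(V)<\infty$, equipped with the $\sigma$-field generated by the evaluations $p\mapsto p(A)$. A \emph{sampler} assigns to each $p\in\Delta$ a probability measure $f(p)$ on an output space, with $p\mapsto f(p)(A)$ measurable for every event $A$. The observation $y^*$ is fixed and is part of $f$.

\subsection{Plug-in and debiased approximations}

For a functional $F$, let $B_nF(p)=\E F(\hat p)$, where $\hat p$ is the empirical measure of $n$ independent draws from $p$. Following \cite{CL}, set
\[
D_{n,k}=\sum_{j=1}^k(-1)^{j-1}\binom kj B_n^{j-1}.
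\]
Given the data, $D_{n,k}f(\hat\pi)$ is the weighted sum of the output laws in Algorithm~\ref{alg}. The case $k=1$ is the plug-in approximation. By the Markov property and the binomial theorem,
\begin{align}
D_{n,k}F(\hat\pi)&=\sum_{j=1}^k(-1)^{j-1}\binom kj\,\E\{F(\hat\pi^{(j)})\mid X^n\},\label{eq:D}\\
\E\{D_{n,k}F(\hat\pi)\}-F(\pi)&=-(I-B_n)^kF(\pi).\label{eq:bias}
\end{align}

\subsection{Impossibility of debiasing without signed weights}\label{sec:neg}

For general samplers, no nonnegative approximation can improve on the order $1/n$. This is an instance of the classical limits on approximation by polynomials with positive coefficients \cite{Lor}, and it has a short proof.

Let $\X=\{-1,1\}$ and $\pi_\theta(x)=e^{\theta x}/(2\cosh\theta)$. Let $f(p)$ output $1$ with probability $(\int x\,dp)^2$, which equals $\tanh^2\theta$ at $p=\pi_\theta$. Let $u(\theta)$ be the expected mass that a nonnegative estimator assigns to this output. Then $u(\theta)\cosh^n\theta$ is a nonnegative combination of exponentials in $\theta$, so the Cauchy--Schwarz inequality gives
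\[
u(\theta)^2\le(1+\tanh^2\theta)^n\,u(0)\,u(2\theta).
\]
For $n\ge2$, choose $\theta$ with $\tanh^2\theta=1/n$, so that $\tanh^2(2\theta)\le4/n$. If the bias is at most $\epsilon/n$ for all priors, with $\epsilon\le1$, then $(1-\epsilon)^2\le e\,\epsilon(4+\epsilon)$. This forces $\epsilon>1/14$.

\subsection{Objective and notation}

We therefore allow estimators $\widetilde P$ that are signed measures, depending on $X^n$ and possibly on independent randomness. We seek the best order of $\|\E\widetilde P-f(\pi)\|_{\TV}$, where $\|\nu\|_{\TV}=\sup_A|\nu(A)|$.

\noindent\textbf{Notation.} For $s\ge1$ we write
\[
r=\lceil s\rceil-1,\qquad a=\min\{s,2\},\qquad \beta(s)=s(1-1/a)=\min\{s/2,\,s-1\}.
\]
The norm $\|\cdot\|_a$ is the $\ell_a$ norm of a sequence, and $\|\cdot\|_{L^2}$ is the $L^2$ norm of a random variable. We put $[n]=\{1,\dots,n\}$. Constants $C$ may change from line to line and never depend on $n$.

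\section{Main result}

\subsection{Debiased approximation for general samplers}

\begin{definition}\label{def}
A measurable $F:\Delta\to\R$ is \emph{$(s,G)$-smooth} if there are jointly measurable kernels $\varphi_j(p;x_1,\dots,x_j)$, $1\le j\le r$, with $|\varphi_j|\le G\,V(x_1)\cdots V(x_j)$, such that for all $p,q\in\Delta$,
\begin{equation}\label{eq:smooth}
\Big|F(q)-F(p)-\sum_{j=1}^r\int\varphi_j(p;\cdot)\,d(q-p)^{\otimes j}\Big|\le G\|q-p\|^s .
\end{equation}
\end{definition}

\begin{assumption}\label{asm}
There are $s>1$, $G\ge1$ and $K<\infty$ such that $\pi(V^{2s})\le K$ and $p\mapsto f(p)(A)$ is $(s,G)$-smooth for every event $A$. We denote its kernels by $\varphi_j^A$.
\end{assumption}

When $V\equiv1$, the assumption places no restriction on the prior.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm} there is a constant $C$, depending only on $s$, $k$ and $K$, such that for all $n\ge1$ and all events $A$,
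\begin{align}
\big\|\E\{D_{n,k}f(\hat\pi)\}-f(\pi)\big\|_{\TV}&\le CG\,n^{-\min\{k,\,s/2,\,s-1\}},\label{eq:m1}\\
\Var\{D_{n,k}f(\hat\pi)(A)\}&\le CG^2n^{-1},\label{eq:m2}\\
\Big\|D_{n,k}f(\hat\pi)(A)-f(\pi)(A)-\int\varphi_1^A(\pi;\cdot)\,d(\hat\pi-\pi)\Big\|_{L^2}&\le CG\,n^{-\min\{1,\,s-1\}}.\label{eq:m3}
\end{align}
\end{theorem}

\begin{remark}
If $s>3/2$, then \eqref{eq:m3} gives $n\Var\{D_{n,k}f(\hat\pi)(A)\}\to\Var_\pi\{\varphi_1^A(\pi;X)\}$ for every $k$. Debiasing therefore preserves the leading constant of the plug-in variance.
\end{remark}

\begin{remark}
The kernel representation in Definition~\ref{def} cannot be dropped. On $[0,1]$, the total mass of the atoms of $p$ is an affine functional that is Lipschitz in total variation. It equals $1$ at every empirical measure and $0$ at every continuous prior, so its bias is $1$ for all $n$ and $k$.
\end{remark}

The theorem rests on the following lemma.

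\begin{lemma}\label{lem:key}
Let $F$ be $(s,G)$-smooth with $s>1$, let $\pi(V^{2s})\le K$, and put
\[
T(p)=F(\pi)+\sum_{j=1}^r\int\varphi_j(\pi;\cdot)\,d(p-\pi)^{\otimes j}.
\]
If $X_1,\dots,X_n$ are i.i.d.\ from $\pi$ and $w$ is a deterministic probability vector, then
\[
\Big\|(F-T)\Big(\sum_{i=1}^nw_i\delta_{X_i}\Big)\Big\|_{L^2}\le C_{s,K}\,G\,\|w\|_a^s .
\]
\end{lemma}

For equal weights and $s\ge2$, the right side has order $n^{-s/2}$. The remainder thus behaves as if $\|\hat\pi-\pi\|$ were of order $n^{-1/2}$, even when this distance is at least $2$ almost surely.

\begin{proof}[\textbf{Sketch proof for Theorem~\ref{thm:main}}]
Write $F=f(\cdot)(A)$ as $T+(F-T)$. On polynomials of bounded degree, $I-B_n$ acts as a matrix of norm $\cO(1/n)$, so $T$ contributes $\cO(n^{-k})$ to \eqref{eq:bias}. Each $\hat\pi^{(j)}$ is a reweighting of the original data, with weights of order $1/n$ that are independent of the data. By Lemma~\ref{lem:key}, $F-T$ contributes $\cO(n^{-\beta(s)})$.

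For the lemma, we reserve a mass $\tau$ of order $\|w\|_a$ and let it carry an arbitrary deterministic distribution $\nu$. On the remaining mass, we replace $\pi$ by the observations one at a time. We track the supremum over $\nu$ of the $L^2$ norm of the remainder. Varying $\nu$ along segments shows that this supremum also controls the $j$-th derivative in each fixed direction, at the cost of a factor $\tau^{-j}$. The linear term of each replacement is centered, so step $i$ increases the bound by a factor of at most $1+C(w_i/\tau)^a$. The product of these factors is bounded, and the initial value is $\cO(\tau^s)$. Appendix~\ref{app:A} gives the full proof.
\end{proof}

\subsection{Optimality under discrete priors}

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $V\equiv1$, and let $\X$ be infinite with measurable singletons. There are $c_s>0$ and a sampler $f$ with the following properties. Every $f(\cdot)(A)$ is $(s,1)$-smooth. For every $n\ge1$ and every estimator $\widetilde P$ whose expectation exists, some prior $\pi$ supported on fewer than $4n$ points satisfies
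\[
\|\E\widetilde P-f(\pi)\|_{\TV}\ge c_s\,n^{-\min\{s/2,\,s-1\}}.
\]
\end{theorem}

The estimator may be signed and randomized, may have any variance, and may use full knowledge of $f$. With Theorem~\ref{thm:main}, this shows that the minimax bias over samplers of smoothness $s>1$ has order exactly $n^{-\beta(s)}$. The case $s=1$ shows that Lipschitz continuity alone does not even allow the worst-case bias to vanish.

\begin{remark}
All three terms in the exponent of \eqref{eq:m1} are needed. Theorem~\ref{thm:lower} accounts for two of them. For the third, $F(p)=p(S)\{1-p(S)\}$ satisfies $B_nF=(1-1/n)F$ for every measurable $S\subset\X$. Its bias is therefore exactly $-n^{-k}F(\pi)$.
\end{remark}

\subsection{The Bayes rule under an arbitrary likelihood}

Let $\ell:\X\to[0,\infty)$ be measurable, and let $f(p)(A)=p(\ell\one_A)/p(\ell)$. If $p(\ell)=0$, put $f(p)=p$. This map need not satisfy Assumption~\ref{asm}, but its algebraic form gives a substitute for Lemma~\ref{lem:key}.

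\begin{theorem}\label{thm:bayes}
Suppose that $0<\pi(\ell)<\infty$. Put $P=f(\pi)$, $\varrho=\ell/\pi(\ell)$ and
\[
\gamma_j(n)=\int\min\{1,(\varrho/n)^j\}\,dP .
\]
There is a constant $C_k$, depending only on $k$, such that for all $n\ge1$ and all events $A$,
\[
\big\|\E\{D_{n,k}f(\hat\pi)\}-P\big\|_{\TV}\le C_k\gamma_k(n),\qquad
\Var\{D_{n,k}f(\hat\pi)(A)\}\le C_k\gamma_1(n).
\]
\end{theorem}

\begin{remark}
For $0<t\le k$ we have $\gamma_k(n)\le n^{-t}\pi(\varrho^{1+t})$. Hence both conclusions of \cite[Theorem~1]{CL} hold as soon as $\pi(\ell^{k+1})<\infty$. If $\ell\le L_2$, the bias is at most $C_k\{L_2/(n\,\pi(\ell))\}^k$. This covers the Gaussian mixture experiment of \cite{CL}, whose likelihood has infimum zero. If also $\ell\ge L_1$, the bound is at most $C_k(L_2/L_1)^kn^{-k}$, whereas \cite[Remark~3]{CL} has the likelihood ratio to the power $2k$.
\end{remark}

\section{Examples}

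We now verify Assumption~\ref{asm} in four settings.

\noindent\textbf{Bounded likelihood case.} Let $V\equiv1$, $0<L_1\le\ell\le L_2$ and $F(p)=p(\ell\one_A)/p(\ell)$. For $h=q-p$ and any integer $s\ge2$,
\[
F(q)-F(p)=h\big(\ell\{\one_A-F(p)\}\big)\left[\sum_{i=0}^{s-2}\frac{\{-h(\ell)\}^i}{p(\ell)^{i+1}}+\frac{\{-h(\ell)\}^{s-1}}{p(\ell)^{s-1}q(\ell)}\right].
\]
Thus $F$ is $(s,(L_2/L_1)^s)$-smooth. Taking $s=2k$ in Theorem~\ref{thm:main} gives \cite[Theorem~1]{CL}.

\noindent\textbf{Finite alphabet case.} Let $V\equiv1$, and suppose that the partial derivatives of $F$ of orders $1,\dots,2k$ are bounded by $G$ on the simplex. By Taylor's formula, $F$ is $(2k,G)$-smooth. This gives \cite[Theorem~2]{CL} with a constant independent of the alphabet size.

\noindent\textbf{Feature mean case.} Let $F(p)=\Phi(\int\phi\,dp)$, where the measurable map $\phi$ takes values in a separable Banach space and has norm at most $V$. Suppose that $\Phi$ has $r$ bounded Fr\'echet derivatives, the last being $(s-r)$-H\"older. Then \eqref{eq:smooth} holds with $\varphi_j=D^j\Phi(\int\phi\,dp)[\phi(x_1),\dots,\phi(x_j)]/j!$. No condition on the geometry of the space is needed.

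\noindent\textbf{Diffusion sampler case.} Let $\X\subset\R^d$ be a bounded Borel set and $V\equiv1$. Let $f(p)$ be the law of $Z_J$, where
\begin{equation}\label{eq:diff}
Z_t=\alpha_tZ_{t-1}+u_t(p,Z_{t-1})+\eta_t\xi_t,\qquad t=1,\dots,J.
\end{equation}
Here $Z_0,\xi_1,\dots,\xi_J$ are independent standard Gaussian vectors, $\alpha_t\in\R$ and $\eta_t>0$. All functions below are measurable, and each drift has one of two forms.
\begin{itemize}
\item[(E)] \emph{Empirical score with guidance.} With $e_t(x,z)=\exp\{-|z-b_tx|^2/(2\sigma_t^2)\}$, $b_t\in\R$ and $\sigma_t>0$,
\[
u_t(p,z)=\Psi_t\left(\frac{\int\phi_t(x)e_t(x,z)\,p(dx)}{\int e_t(x,z)\,p(dx)}\right).
\]
The finite vector of features $\phi_t$ is bounded, and $\Psi_t$ is $C^\infty$ near the closed convex hull of its range.
\item[(N)] \emph{Trained network.} Here $u_t(p,z)=\Psi_t(\theta(p),z)$. The parameter $\theta(p)$ results from finitely many gradient steps on $\int\mathcal L(\theta,x)\,p(dx)$, with fixed initialization and step sizes. Both $\mathcal L$ and $\Psi_t$ are $C^\infty$ in $\theta$. On bounded sets of $\theta$, each $\theta$-derivative of $\mathcal L$ is bounded uniformly in $x$, the output $\Psi_t$ is bounded uniformly in $z$, and each $\theta$-derivative of $\Psi_t$ grows at most exponentially in $|z|$.
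\end{itemize}
In (E), the features $\phi_t(x)=(x,xx^\top)$ determine the denoiser and its Jacobian. This includes the stochastic updates of \cite{HJA} with the exact score of the noised training distribution. It also includes guidance by the gradient of a smooth log-likelihood at the denoised point \cite{DPS}, with fixed step sizes.

\begin{proposition}\label{prop:diff}
The sampler \eqref{eq:diff} satisfies Assumption~\ref{asm} for every integer $s\ge2$. Hence, for every $k$, the approximation $D_{n,k}f(\hat\pi)$ has bias $\cO(n^{-k})$ in total variation and variance $\cO(n^{-1})$, uniformly over priors on $\X$.
\end{proposition}

The constant $G$ here depends on the dimension, the noise schedule and the training procedure, and it can be very large. As in \cite{CL}, the target is $f(\pi)$, the output of the same sampler trained on the true prior. Any discretization or guidance error of that sampler remains.

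\section{Conclusion}

The bias and variance guarantees of Cui and Liu extend from the Bayes rule to all smooth samplers, on any sample space. At smoothness $s$ the best attainable bias has order $n^{-\min\{s/2,s-1\}}$, and their scheme attains it with $\lceil s/2\rceil$ runs. In the worst case, knowing the sampler gives no better rate, and signed weights are necessary to go beyond $1/n$. Our results are for fixed $k$. We have not treated deterministic diffusion samplers or sought good smoothness constants for particular architectures.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

We use an elementary consequence of Lagrange interpolation. Each coefficient of a polynomial of degree at most $r$ is a fixed linear combination of its values at $0,1/r,\dots,1$. Hence, for random variables $c_0,\dots,c_r$,
\begin{equation}\label{eq:coef}
\max_j\|c_j\|_{L^2}\le C_r\sup_{0\le t\le1}\Big\|\sum_{j=0}^rc_jt^j\Big\|_{L^2}.
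\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Constants in this proof depend only on $s$ and $K$. Put $R=(F-T)/G$. The polynomial $T$ has degree at most $r$, so it can be re-expanded exactly about any $p\in\Delta$. Thus \eqref{eq:smooth} gives, for all $p,q\in\Delta$,
\begin{equation}\label{eq:R}
\Big|R(q)-\sum_{j=0}^rR_j(p)[q-p]\Big|\le\|q-p\|^s,\qquad |R(q)|\le\|q-\pi\|^s .
\end{equation}
Here $R_0(p)[h]=R(p)$. For $j\ge1$, $R_j(p)[h]$ is the integral of a jointly measurable kernel against $h^{\otimes j}$. For each $p$, this kernel is bounded by a multiple of $V(x_1)\cdots V(x_j)$.

\emph{Step 1: the reserved mass.} Let $\sigma=\|w\|_a$, so that $\max_iw_i\le\sigma\le1$. Let $m\in\{0,\dots,n-1\}$ be the largest index for which $\tau:=\sum_{i>m}w_i\ge\sigma$. By maximality $\tau-w_{m+1}<\sigma$, so $\sigma\le\tau\le2\sigma$. The numbers $\theta_i=w_i/\tau$ satisfy
\begin{equation}\label{eq:theta}
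0\le\theta_i\le1,\qquad\sum_i\theta_i^a\le1 .
\end{equation}
Let $\mathcal U=\{\nu\in\Delta:\nu(V)\le\pi(V)+1\}$. This set is convex, contains $\pi$, and has diameter at most $C$. For $0\le i\le m$ and deterministic $\nu\in\mathcal U$, define
\[
q_i(\nu)=\sum_{l\le i}w_l\delta_{X_l}+\Big(\sum_{i<l\le m}w_l\Big)\pi+\tau\nu,\qquad
M_i=\max\Big\{\tau^s,\ \sup_{\nu\in\mathcal U}\|R(q_i(\nu))\|_{L^2}\Big\}.
\]
Each $q_i(\nu)$ belongs to $\Delta$. Since $q_0(\nu)=\pi+\tau(\nu-\pi)$, the second bound in \eqref{eq:R} gives $M_0\le C\tau^s$.

\emph{Step 2: values control derivatives.} We claim that for deterministic $\nu\in\mathcal U$ and $\mu\in\Delta$, and for $1\le j\le r$,
\begin{equation}\label{eq:der}
\big\|R_j(q_i(\nu))[\mu-\pi]\big\|_{L^2}\le CM_i\,\tau^{-j}\mu(V)^j .
\end{equation}
Let $\nu'\in\mathcal U$ and $t\in[0,1]$. Apply \eqref{eq:R} with $p=q_i(\nu)$ and $q=q_i(\nu+t(\nu'-\nu))$, so that $q-p=t\tau(\nu'-\nu)$. This gives
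\[
\Big\|\sum_{j=0}^r(t\tau)^jR_j(q_i(\nu))[\nu'-\nu]\Big\|_{L^2}\le M_i+C\tau^s\le CM_i .
\]
By \eqref{eq:coef}, $\|R_j(q_i(\nu))[\nu'-\nu]\|_{L^2}\le CM_i\tau^{-j}$ for every $\nu'\in\mathcal U$.

Now take $\nu'=\pi+t(\mu-\pi)/\mu(V)$ with $t\in[0,1]$. It is a probability measure because $\mu(V)\ge1$, and $\nu'(V)\le\pi(V)+1$. The quantity $R_j(q_i(\nu))[\nu'-\nu]$ is a polynomial in $t$ of degree at most $j$. Its coefficient of $t^j$ is $\mu(V)^{-j}R_j(q_i(\nu))[\mu-\pi]$. A second use of \eqref{eq:coef} proves \eqref{eq:der}.

\emph{Step 3: one replacement.} Fix $1\le i\le m$ and $\nu\in\mathcal U$, and put $p=q_{i-1}(\nu)$. Then $q_i(\nu)=p+w_i(\delta_{X_i}-\pi)$, and $p$ depends only on $X_1,\dots,X_{i-1}$. Write
\[
R(q_i(\nu))=R(p)+Y+Y',\qquad Y=w_iR_1(p)[\delta_{X_i}-\pi].
\]
Since $R_1(p)$ is given by a kernel, $\E(Y\mid X_1,\dots,X_{i-1})=0$. Condition on $X_i=x$, apply \eqref{eq:der} with $\mu=\delta_x$, and integrate using $\pi(V^{2s})\le K$. Together with \eqref{eq:R}, this yields
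\[
\|Y\|_{L^2}\le C\theta_iM_{i-1},\qquad
\|Y'\|_{L^2}\le C\sum_{j=2}^r\theta_i^jM_{i-1}+Cw_i^s\le C\theta_i^aM_{i-1}.
\]
The last step uses $w_i^s=\theta_i^s\tau^s\le\theta_i^aM_{i-1}$. The variables $R(p)$ and $Y$ are orthogonal, so
\[
\|R(q_i(\nu))\|_{L^2}\le M_{i-1}\big(1+C\theta_i^2\big)^{1/2}+C\theta_i^aM_{i-1}\le(1+C\theta_i^a)M_{i-1}.
\]
Hence $M_i\le(1+C\theta_i^a)M_{i-1}$. By induction all $M_i$ are finite, and \eqref{eq:theta} gives $M_m\le e^CM_0\le C\tau^s$.

\emph{Step 4: filling the reserved mass.} Let $\mu=\tau^{-1}\sum_{i>m}w_i\delta_{X_i}$. It is independent of $q_m(\pi)$, and $\E\mu(V)^{2s}\le K$ by Jensen's inequality. Moreover,
\[
\sum_{i=1}^nw_i\delta_{X_i}=q_m(\pi)+\tau(\mu-\pi).
\]
Expand $R$ about $q_m(\pi)$ by \eqref{eq:R}, and apply \eqref{eq:der} conditionally on $X_{m+1},\dots,X_n$. We obtain
\[
\Big\|R\Big(\sum_{i=1}^nw_i\delta_{X_i}\Big)\Big\|_{L^2}\le CM_m+C\tau^s\le C\sigma^s.\qedhere
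\]
\end{proof}

\begin{lemma}\label{lem:W}
The chain in Algorithm~\ref{alg} can be realized as $\hat\pi^{(j)}=\sum_iW_i^{(j)}\delta_{X_i}$, where the probability vectors $W^{(j)}$ are independent of $X^n$ and satisfy
\[
\E W_i^{(j)}=1/n,\qquad \E\|W^{(j)}\|_a^{2s}\le C_{s,j}\,n^{-2\beta(s)}.
\]
\end{lemma}

\begin{proof}
Resample indices in place of data points. Thus $W^{(1)}$ is uniform, and given the past, $nW^{(j+1)}$ is multinomial with parameters $n$ and $W^{(j)}$. The coordinates are exchangeable, so each has mean $1/n$.

Put $N_j=nW_1^{(j)}$. Given $N_j$, the variable $N_{j+1}$ is binomial with mean $N_j$, and its $b$-th factorial moment is at most $N_j^b$. Expand powers in falling factorials and use that $N_j$ is a nonnegative integer. This gives $\E N_{j+1}^b\le C_b\E N_j^b$ for each integer $b\ge1$. Since $N_1=1$, each moment of $N_j$ is bounded uniformly in $n$. By Jensen's inequality,
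\[
\E\|W^{(j)}\|_a^{2s}=n^{-2\beta(s)}\,\E\Big\{\frac1n\sum_i(nW_i^{(j)})^a\Big\}^{2s/a}\le n^{-2\beta(s)}\,\E N_j^{2s}.\qedhere
\]
\end{proof}

For the next lemma, let $H(p)=\int g\,dp^{\otimes d}$. We assume that $|g|$ is bounded by a multiple of $U(x_1)\cdots U(x_d)$, where $U\ge0$ is finite and measurable with $\pi(U^d)<\infty$. For a partition $\lambda$ of $[d]$ into $|\lambda|$ blocks, let $H_\lambda(p)$ be the mean of $g$ when all coordinates in a block share one draw from $p$ and different blocks have independent draws.

\begin{lemma}\label{lem:poly}
For $0\le j\le k$,
\[
B_n^jH(\pi)=\sum_\lambda b_{j,\lambda}H_\lambda(\pi),\qquad (I-B_n)^kH(\pi)=\sum_\lambda c_\lambda H_\lambda(\pi),
\]
where $0\le b_{j,\lambda}\le C_{d,k}\,n^{-(d-|\lambda|)}$ and $|c_\lambda|\le C_{d,k}\,n^{-\max\{k,\,d-|\lambda|\}}$.
\end{lemma}

\begin{proof}
Only $p=\pi$ and finitely supported $p$ occur, so all integrals exist. To draw from $\hat p$, each block chooses a uniform index in $[n]$, and blocks that choose the same index merge. Therefore $B_nH_\lambda=\sum_{\lambda'}Q(\lambda,\lambda')H_{\lambda'}$ for a stochastic matrix $Q$. If $\lambda'$ is equal to or coarser than $\lambda$, then
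\[
Q(\lambda,\lambda')=\frac{n(n-1)\cdots(n-|\lambda'|+1)}{n^{|\lambda|}}\le n^{-(|\lambda|-|\lambda'|)},
\]
and the other entries vanish. Let $\lambda_0$ be the partition into singletons. Then $b_{j,\lambda}=Q^j(\lambda_0,\lambda)$ and $c_\lambda=(I-Q)^k(\lambda_0,\lambda)$. Summing over chains of partitions bounds both by $C_{d,k}n^{-(d-|\lambda|)}$ in absolute value. Also $Q(\lambda,\lambda)\ge1-\binom d2/n$, so each row of $I-Q$ has absolute sum at most $d^2/n$. Hence $|c_\lambda|\le(d^2/n)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $A$, put $F=f(\cdot)(A)$, and let $T$ be as in Lemma~\ref{lem:key}.

\emph{Bias.} Expand the powers of $p-\pi$, integrate out the factors $\pi$, and add dummy variables. This writes $T(p)-F(\pi)=\int g\,dp^{\otimes r}$ with $|g|\le CG\prod_iV(x_i)$. For this polynomial, $|H_\lambda(\pi)|\le CG$ for all $\lambda$. Since $I-B_n$ annihilates constants, Lemma~\ref{lem:poly} gives
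\[
|(I-B_n)^kT(\pi)|\le CGn^{-k}.
\]
Next apply Lemma~\ref{lem:key} conditionally on $W^{(j)}$, and then Lemma~\ref{lem:W}. For $1\le j\le k$,
\begin{equation}\label{eq:chain}
\|(F-T)(\hat\pi^{(j)})\|_{L^2}\le CG\,n^{-\beta(s)}.
\end{equation}
Since $(F-T)(\pi)=0$ and $B_n^j(F-T)(\pi)=\E(F-T)(\hat\pi^{(j)})$, it follows that $|(I-B_n)^k(F-T)(\pi)|\le CGn^{-\beta(s)}$. Both bounds are uniform in $A$, so \eqref{eq:bias} gives \eqref{eq:m1}.

\emph{Variance.} For all $p,q\in\Delta$,
\begin{equation}\label{eq:low}
|F(q)-F(p)|\le CG\|q-p\|,\qquad
\Big|F(q)-F(p)-\int\varphi^A_1(p;\cdot)\,d(q-p)\Big|\le CG\|q-p\|^a .
\end{equation}
For $\|q-p\|\le1$ these follow from Definition~\ref{def}. For $\|q-p\|>1$ they follow from $0\le F\le1\le G$ and the bound on $\varphi_1^A$.

The Efron--Stein inequality \cite{St} states that a square-integrable function $S$ of independent variables satisfies $\Var S\le\frac12\sum_i\E(S-S_i)^2$, where $S_i$ is obtained by replacing the $i$-th variable by an independent copy. Take $S=D_{n,k}F(\hat\pi)$. Replacing $X_i$ by $X_i'$ changes $\hat\pi^{(j)}$ by $W_i^{(j)}(\delta_{X_i'}-\delta_{X_i})$. By \eqref{eq:D}, \eqref{eq:low} and $\E W_i^{(j)}=1/n$,
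\[
|S-S_i|\le CG\{V(X_i)+V(X_i')\}/n .
\]
This proves \eqref{eq:m2}.

\emph{Linear expansion.} By \eqref{eq:low}, $F$ is $(a,CG)$-smooth. Its polynomial at this order is $T_1(p)=F(\pi)+\int\varphi^A_1(\pi;\cdot)\,d(p-\pi)$. Thus \eqref{eq:chain}, with $a$ in place of $s$, gives $\|(F-T_1)(\hat\pi^{(j)})\|_{L^2}\le CGn^{1-a}$. The coefficients in \eqref{eq:D} sum to one and $\E(\hat\pi^{(j)}\mid X^n)=\hat\pi$, so $D_{n,k}T_1(\hat\pi)=T_1(\hat\pi)$. Conditional expectation contracts $L^2$, and \eqref{eq:m3} follows from \eqref{eq:D}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: the priors.} For each $N\in\{2,4,8,\dots\}$, let $\mathbb F_N$ be the field with $N$ elements. Identify a countable set $\X_0\subset\X$ with the disjoint union of the planes $\mathbb F_N^2$. For a signed measure $h$, put $\iota h=(h(\{x\}))_{x\in\X_0}$. Then $\|\iota h\|_a\le\|h\|$.

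For $b\in\{0,1\}$, let $\mathcal P_{N,b}$ be the set of polynomials over $\mathbb F_N$ of the form
\[
c(t)=b\,t^{N/2}+\sum_{i<N/2}c_it^i .
\]
Let $\pi_c$ be uniform on the graph $\{(t,c(t)):t\in\mathbb F_N\}$, and set $\varepsilon_N=N^{1/a-1}/3$. Two distinct such polynomials over $\mathbb F_N$ agree at no more than $N/2$ points. Therefore
\[
\|\iota\pi_c-\iota\pi_{c'}\|_a\ge\big(2\cdot\tfrac N2\cdot N^{-a}\big)^{1/a}=3\varepsilon_N .
\]
Priors from different fields have disjoint supports, so their distance is at least $3\max\{\varepsilon_N,\varepsilon_{N'}\}$. Hence the closed balls in $\ell_a(\X_0)$ with centers $\iota\pi_c$ and radii $\varepsilon_N$ are pairwise disjoint, over all $N$, $b$ and $c\in\mathcal P_{N,b}$.

\emph{Step 2: the sampler.} Choose a $C^\infty$ function $\psi:\R\to[0,1]$ with $\psi(0)=1$ and support in $[-1/2,1/2]$. Put $\chi(v)=\psi(\|v\|_a^a)$ on $\ell_a(\X_0)$. We check that $\chi$ has bounded derivatives up to order $r$, and that the derivative of order $r$ is $(s-r)$-H\"older.
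\begin{itemize}
\item If $s\ge2$, then $\|v\|_2^2$ is a continuous quadratic form, and every derivative of $\chi$ is bounded.
\item If $1<s<2$, the derivative of $\|v\|_s^s$ is the sequence $s\,\mathrm{sgn}(v_x)|v_x|^{s-1}$. It is $(s-1)$-H\"older as a map into $\ell_{s/(s-1)}$, because $|\mathrm{sgn}(y)|y|^{s-1}-\mathrm{sgn}(z)|z|^{s-1}|\le2|y-z|^{s-1}$ for real $y,z$. The factor $\psi'(\|v\|_s^s)$ is bounded, Lipschitz and supported in the unit ball, so the claim follows.
\item If $s=1$, then $r=0$ and $\chi$ is Lipschitz.
\end{itemize}
For $c\in\mathcal P_{N,1}$, define
\[
F_c(p)=\varepsilon_N^s\,\chi\big((\iota p-\iota\pi_c)/\varepsilon_N\big).
\]
This scaling multiplies the $j$-th derivative by $\varepsilon_N^{s-j}\le1$ and preserves the H\"older constant of the $r$-th derivative. By Taylor's formula, $F_c$ is $(s,C_s)$-smooth for a constant $C_s\ge1$ independent of $c$ and $N$. Its $j$-th kernel is $1/j!$ times the $j$-th derivative evaluated on the coordinate vectors of $x_1,\dots,x_j$, and is zero if some $x_i\notin\X_0$. Both $F_c$ and its kernels vanish when $\iota p$ lies outside the ball belonging to $c$.

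Set
\[
F=\frac1{2C_s}\sum_N\sum_{c\in\mathcal P_{N,1}}F_c,
\]
and define the kernels of $F$ by the same sum. At each $p$, at most one summand contributes. For each pair $p,q$, at most two summands contribute to the left side of \eqref{eq:smooth}. Hence $F$ is $(s,1)$-smooth and $0\le F\le1$. Fix distinct points $x_0,x_1$, and let
\[
f(p)=F(p)\delta_{x_1}+\{1-F(p)\}\delta_{x_0}.
\]
Every $f(\cdot)(A)$ equals $0$, $1$, $F$ or $1-F$, and so is $(s,1)$-smooth. Moreover,
\begin{equation}\label{eq:gap}
F(\pi_c)=b\,\varepsilon_N^s/(2C_s)\qquad\text{for }c\in\mathcal P_{N,b}.
\end{equation}

\emph{Step 3: indistinguishability.} Given $n$, choose $N$ with $2n\le N<4n$. Draw $c$ uniformly from $\mathcal P_{N,b}$, and then draw $n$ observations from $\pi_c$. They have the form $(t_i,c(t_i))$, where the $t_i$ are i.i.d.\ uniform and independent of $c$. There are at most $N/2$ distinct $t_i$. By Lagrange interpolation, evaluation at these points is a surjective linear map on the polynomials of degree less than $N/2$. The values of $c$ at the distinct $t_i$ are therefore independent and uniform, for either value of $b$. So the law of the data does not depend on $b$.

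It follows that $\E_{\pi_c}\widetilde P(\{x_1\})$ has the same average over $\mathcal P_{N,0}$ as over $\mathcal P_{N,1}$. By \eqref{eq:gap}, some $c$ in one of these sets satisfies
\[
\big|\E_{\pi_c}\widetilde P(\{x_1\})-F(\pi_c)\big|\ge\frac{\varepsilon_N^s}{4C_s}\ge\frac{(4n)^{-\beta(s)}}{4\cdot3^sC_s}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:bayes}}

\begin{proof}
Fix $A$ and put $F=f(\cdot)(A)$. Constants depend only on $k$.

\emph{Step 1: the case $\varrho\le2n$, $\pi$-almost surely.} Put $m_j=P(\varrho^j)=\pi(\varrho^{j+1})$. Jensen's inequality gives $m_j\ge1$, and $m_i\le m_j^{i/j}$ for $0\le i\le j$ with $j\ge1$. Hence every partition $\lambda$ of $[d]$ satisfies
\begin{equation}\label{eq:mom1}
\prod_{S\in\lambda}\pi(\varrho^{|S|})=\prod_{S\in\lambda}m_{|S|-1}\le m_{d-|\lambda|}.
\end{equation}
Also $m_j\le m_k$ for $j\le k$, and $m_j\le(2n)^{j-k}m_k$ for $j\ge k$. Thus
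\begin{equation}\label{eq:mom2}
n^{-\max\{k,j\}}m_j\le2^jn^{-k}m_k\qquad(j\ge0).
\end{equation}

Let $u(p)=p(\varrho\one_A)$ and $v(p)=1-p(\varrho)$. The identity $F=u+Fv$ holds for $p=\pi$ and every finitely supported $p$, including when $p(\varrho)=0$. Iterating it gives
\[
F=u\sum_{i=0}^{2k-1}v^i+Fv^{2k}.
\]
The first term is a fixed linear combination of the polynomials $u(p)\,p(\varrho)^{d-1}$ with $1\le d\le2k$. Their kernels lie between $0$ and $\prod_i\varrho(x_i)$. By Lemma~\ref{lem:poly}, \eqref{eq:mom1} and \eqref{eq:mom2}, this term contributes at most $Cn^{-k}m_k$ to $|(I-B_n)^kF(\pi)|$.

For the second term, $0\le F\le1$ implies $0\le B_n^j(Fv^{2k})(\pi)\le B_n^j(v^{2k})(\pi)$. The polynomial $H=v^{2k}$ has kernel $\prod_{i=1}^{2k}\{1-\varrho(x_i)\}$. Since $\pi(\varrho)=1$, we have $H_\lambda(\pi)=0$ whenever $\lambda$ has a singleton block. Every other partition satisfies $2k-|\lambda|\ge k$. For these, $\pi(|1-\varrho|^b)\le1+m_{b-1}\le2m_{b-1}$ and \eqref{eq:mom1} give $|H_\lambda(\pi)|\le2^km_{2k-|\lambda|}$. By Lemma~\ref{lem:poly} and \eqref{eq:mom2}, $B_n^j(v^{2k})(\pi)\le Cn^{-k}m_k$ for $0\le j\le k$. Therefore
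\begin{equation}\label{eq:b1}
|\E D_{n,k}F(\hat\pi)-F(\pi)|\le Cn^{-k}m_k .
\end{equation}

The identity $F=u+Fv$ also gives $|F(p)-F(\pi)|\le|u(p)-u(\pi)|+|v(p)|$. For $g\in L^2(\pi)$ and $j\le k$, Lemma~\ref{lem:poly} with $d=2$ shows that $\E\{\hat\pi^{(j)}(g)-\pi(g)\}^2\le C\pi(g^2)/n$. Apply this to $g=\varrho\one_A$ and $g=\varrho$, and use \eqref{eq:D}. We obtain
\begin{equation}\label{eq:b2}
\E\{D_{n,k}F(\hat\pi)-F(\pi)\}^2\le Cm_1/n .
\end{equation}

\emph{Step 2: truncation.} In general, let $\eta=P(\varrho>n)$. Then $\eta\le\gamma_j(n)$ for every $j\ge1$. Since $|D_{n,k}F|\le2^k$, both claims are immediate if $\eta>1/2$.

Suppose $\eta\le1/2$. Then $\pi(\varrho>n)\le\eta/n$. Let $\pi'=\pi(\cdot\mid\varrho\le n)$. Its posterior is $P'=P(\cdot\mid\varrho\le n)$, and $\|P'-P\|_{\TV}=\eta$. Its normalized likelihood satisfies, $\pi'$-almost surely,
\[
\varrho'=\varrho\,\frac{\pi(\varrho\le n)}{1-\eta}\le2\varrho\le2n .
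\]
Step 1 therefore applies to $\pi'$, and $n^{-j}P'\{(\varrho')^j\}\le2^{j+1}\gamma_j(n)$.

Samples of size $n$ from $\pi$ and $\pi'$ can be coupled to agree with probability at least $1-\eta$. The estimator is the same bounded function of the sample in both cases. Hence \eqref{eq:b1} and \eqref{eq:b2} for $\pi'$ imply, under $\pi$,
\[
|\E D_{n,k}F(\hat\pi)-F(\pi)|\le C\{\gamma_k(n)+\eta\},\qquad
\E\{D_{n,k}F(\hat\pi)-F(\pi)\}^2\le C\{\gamma_1(n)+\eta\}.
\]
These bounds are uniform in $A$, and the theorem follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:diff}}

Throughout this section $V\equiv1$, and $s\ge2$ is a fixed integer.

\begin{lemma}\label{lem:comp}
Let $G\ge1$, let $\Theta\subset\R^b$ be convex, and let $\theta:\Delta\to\Theta$ have $(s,G)$-smooth coordinates. Let $\Gamma(\cdot,x)$ be $C^s$ near $\Theta$. Suppose that its partial derivatives of orders $0,\dots,s$ are jointly measurable and bounded by $G$ on $\Theta\times\X$. Then $p\mapsto\int\Gamma(\theta(p),x)\,p(dx)$ is $(s,C_{s,b}G^{s+1})$-smooth.
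\end{lemma}

\begin{proof}
Let $h=q-p$, so that $\|h\|\le2$. We have $\theta(q)-\theta(p)=S(h)+\cO(G\|h\|^s)$, where $S(h)$ is a sum of kernel integrals of degrees $1,\dots,s-1$. In particular $|S(h)|\le CG\|h\|$. Taylor's formula on the segment from $\theta(p)$ to $\theta(q)$ gives, uniformly in $x$,
\[
\Gamma(\theta(q),x)=\sum_{j=0}^{s-1}\frac1{j!}D^j\Gamma(\theta(p),x)[S(h),\dots,S(h)]+\cO(G^{s+1}\|h\|^s).
\]
Integrate against $q=p+h$. A product of kernel integrals is the integral of the tensor product of the kernels. We thus obtain a bounded number of kernel integrals, with jointly measurable kernels bounded by $CG^s$. The term of degree zero is $\int\Gamma(\theta(p),x)\,p(dx)$. The terms of degree at least $s$ are $\cO(G^s\|h\|^s)$. The remaining terms form the required expansion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Call a family of functionals $F_z$, indexed by a Euclidean vector $z$, \emph{tame} if for some $C$ each $F_z$ is $(s,e^{C(1+|z|)})$-smooth, with values and kernels jointly measurable also in $z$. The constant in Lemma~\ref{lem:comp} is polynomial in $G$, and its kernels are given by explicit formulas. The lemma therefore preserves tameness when the derivatives of $\Gamma$ are bounded by $e^{C(1+|z|)}$.

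We first show that each drift $u_t(\cdot,z)$ is tame and is bounded uniformly in $p$ and $z$. In case (E), cancel the factor $\exp\{-|z|^2/(2\sigma_t^2)\}$ from the ratio. Since $\X$ is bounded, the remaining factor $\tilde e_t(x,z)$ lies between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$. The linear functionals
\[
v_0=\int\tilde e_t(x,z)\,p(dx),\qquad v=\int\phi_t(x)\tilde e_t(x,z)\,p(dx)
\]
are tame, and their joint range is convex. On this range $v_0\ge e^{-C(1+|z|)}$, and $v/v_0$ stays in the compact set near which $\Psi_t$ is smooth. Hence the derivatives of $(v_0,v)\mapsto\Psi_t(v/v_0)$ up to order $s$ are bounded by $e^{C(1+|z|)}$, and Lemma~\ref{lem:comp} applies.

In case (N), a gradient step of size $\zeta_i$ has the form
\[
\theta_{i+1}(p)=\int\{\theta_i(p)-\zeta_i\nabla\mathcal L(\theta_i(p),x)\}\,p(dx).
\]
By induction and Lemma~\ref{lem:comp}, each iterate stays in a fixed ball and has $(s,C)$-smooth coordinates. One more application shows that $\Psi_t(\theta(\cdot),z)$ is tame. It is bounded by hypothesis.

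Let $\mathbb G$ be the Gaussian law of the path $z=(z_0,\dots,z_J)$ in \eqref{eq:diff} when all $u_t$ vanish. The path law under training distribution $p$ has density
\[
\Lambda_z(p)=\exp\Big[\sum_{t=1}^J\eta_t^{-2}\Big\{\big\langle u_t(p,z_{t-1}),\,z_t-\alpha_tz_{t-1}\big\rangle-\tfrac12|u_t(p,z_{t-1})|^2\Big\}\Big]
\]
with respect to $\mathbb G$. The vector $(u_1,\dots,u_J)$ lies in a fixed ball. On that ball, the exponential and its derivatives in $(u_1,\dots,u_J)$ up to order $s$ are bounded by $e^{C(1+|z|)}$. Thus $\Lambda_z$ is tame. Finally,
\[
f(p)(A)=\int\one_A(z_J)\,\Lambda_z(p)\,\mathbb G(dz).
\]
Integrating the kernels and the remainder shows that $f(\cdot)(A)$ is $(s,G)$-smooth with $G=\int e^{C(1+|z|)}\,\mathbb G(dz)<\infty$, uniformly in $A$. Theorem~\ref{thm:main} with $s=2k$ completes the proof.
\end{proof}

\end{document}
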